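# Approximating the inventory routing problem with hard fleet, storage and supply limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study the Inventory Routing Problem (IRP) in the form used by exact methods: a limited fleet of capacitated vehicles, bounded customer inventories, limited production and time-varying demands. Travel costs satisfy the triangle inequality and may be asymmetric. Over a horizon of $H$ periods, the linear relaxations of the standard aggregated and disaggregated formulations can miss the optimum by a factor $H$. We show that the problem itself can be approximated far better. Assume that quantities are integers encoded in unary, and that there is one vehicle or split deliveries are allowed. For every fixed $\varepsilon>0$, we compute in polynomial time a plan that violates no constraint and costs at most $H^{\varepsilon}(\log N)^{O(1/\varepsilon)}$ times the optimum, where $N$ measures the size of the instance. In quasi-polynomial time the ratio is $2^{O(\sqrt{\log N\log\log N})}$. With several vehicles and no split deliveries, the same ratios hold with twice the fleet, provided that no customer can store more than a vehicle load.

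**Keywords:** Inventory routing; hard capacities; approximation algorithm; fixed-charge flow.

## 1 Introduction

In the IRP, a supplier decides when to visit its customers, how much to deliver and which routes to drive. The single-vehicle model of Archetti et al. (2007) and its multi-vehicle extension are the reference problems for exact methods (see Coelho and Laporte (2014) and Desaulniers et al. (2016)). Archetti and Ljubić (2022) compared the linear programming (LP) relaxations of the main formulations. They observed that treating quantities as decisions makes the IRP harder than vehicle routing and affects the quality of its formulations. Their results rank the bounds against each other, and leave open how close to the optimum an efficient method can get.

Worst-case guarantees are known when the capacity constraints are removed. Nagarajan and Shi (2016) obtained a sublogarithmic ratio, and Bosman and Olver (2020) improved it to $O(\log\log H)$; see Levi et al. (2026) for a recent account. Fukunaga et al. (2014) treat periodic policies and Jiao and Ravi (2019) treat direct shipments. Both allow vehicle capacities, but do not limit the number of trips. Hard limits on the quantity shipped per period have been handled for lot-sizing with a joint setup cost and no routing (Levi et al. (2008), Li (2017)).

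Hard limits change the nature of the problem. Making room for one delivery may displace a second one, which displaces a third, and each displacement may need a new visit. The IRP then resembles fixed-charge network flow. On $n$ vertices, that problem has no $2^{\log^{1-\varepsilon}n}$-approximation unless NP has quasi-polynomial algorithms (Even et al. (2005)). If every customer needs a delivery, touring all customers in all periods gives a ratio of order $H$. We know of no earlier ratio sublinear in $H$ for the full model, even with one vehicle.

**Our contribution:** For one vehicle, or any fleet with split deliveries, and for unary quantities, we obtain the ratio $H^\varepsilon$ up to logarithmic factors in polynomial time. In quasi-polynomial time we obtain a subpolynomial ratio, below the threshold just quoted for general fixed-charge flow. The fleet size, the vehicle and inventory capacities and the supplier's availability are all respected exactly. The nonnegative holding costs are otherwise arbitrary.

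We divide the customers into classes by their distance from the depot. Within a class, goods may be moved to any intermediate period that already pays for a trip of that length, and a forest argument later turns such moves into routes. As a result, only *intervals* of periods can be bottlenecks for the farthest class. We cover these intervals greedily, and find the required displacements of nearer classes by recursion. The main difficulty is that many displacements share one fixed cost. Lemmas 4 and 6 decompose a flow so that each fixed cost is counted only polylogarithmically many times.

Several ingredients are borrowed. Dyadic splitting of time windows is used by Bosman and Olver (2020), and recursion on cost per unit of coverage by Charikar et al. (1999). Viewing fixed-charge flow as covering of cuts follows Carr et al. (2000), and our control of congestion follows Young (2001). The forest argument is in the spirit of Lenstra et al. (1990), and tour partitioning is due to Haimovich and Rinnooy Kan (1985).

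Section 2 defines the problem and states the result. Section 3 solves an auxiliary flow problem on a line, and Section 4 reduces the IRP to it. Section 5 concludes.

## 2 Problem Definition

There is a supplier $0$, customers $1,\dots,n$ and periods $1,\dots,H$. Travel costs $c_{ij}\ge0$ satisfy the triangle inequality. In each period, at most $m$ vehicles of capacity $Q$ drive one route each from the supplier. The delivered quantities $Q_i^t\ge 0$ must satisfy

$$I_{0t}=I_{0,t-1}+r_{0t}-\sum_iQ_i^t\ge0,\qquad I_{it}=I_{i,t-1}+Q_i^t-r_{it}\ge0,\qquad I_{i,t-1}+Q_i^t\le U_i .$$

The objective is the travel cost plus $\sum_{i=0}^n\sum_{t=1}^Hh_iI_{it}$, with $h_i\ge0$. This is the problem described in Section 2 of Archetti and Ljubić (2022), where a customer is visited at most once per period. We do not impose the cap on a delivery by the remaining demand that appears in their big-M constants.

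With *split deliveries*, several vehicles may visit a customer in the same period. For $m=1$ the two versions coincide. We assume that the split version is feasible and denote its optimum by OPT.

All quantities in the input are integers. We set

$$N=4+n+H+I_{00}+\sum_{i\ge1}U_i+\sum_{i\ge0}\sum_tr_{it},\qquad \lambda=\log_2N .$$

Let $\Sigma$ be $N$ plus the binary length of the input. Let $\delta_i=c_{0i}+c_{i0}$ and $\Gamma=\max_i\delta_i/\min_i\delta_i$, with $\Gamma=\infty$ if the minimum is zero.

**Theorem 1** *For every integer $1\le L\le\lambda$, a feasible plan for the IRP with one vehicle, or with split deliveries, of cost at most*
$$\min\{H,\Gamma\}^{1/L}\,\lambda^{O(L)}\,\mathrm{OPT}$$
*can be computed in time $\Sigma^{O(L)}$. If $U_i\le Q$ for all $i$, the same bound is attained without split deliveries by a plan with at most $2m$ vehicles per period.*

**Corollary 1** *Under the same conditions, the following ratios are attained:*

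- *$H^\varepsilon\lambda^{O(1/\varepsilon)}$ in time $\Sigma^{O(1/\varepsilon)}$, for $0<\varepsilon\le1$;*
- *$2^{O(\sqrt{\lambda\log\lambda})}$ in time $\Sigma^{O(\sqrt\lambda)}$;*
- *$\lambda^{O(1)}$ in time $\Sigma^{O(1)}$, if $\Gamma\le\lambda^{O(1)}$.*

These follow by taking $L=\min\{\lceil1/\varepsilon\rceil,\lfloor\lambda\rfloor\}$, $L=\lceil\sqrt{\lambda/\log_2\lambda}\rceil$ and $L=1$. Without split deliveries some relaxation is unavoidable, because feasibility for $H=1$ is the bin packing problem.

The usual LP bounds cannot certify such ratios.

**Proposition 1** *Every formulation in Tables 1 and 2 of Archetti and Ljubić (2022) has integrality gap at least $H$, already for $n=m=1$.*

**Proof** Take $c_{01}=c_{10}=1$, $Q=U_1=H$, $h_0=2$, $h_1=0$ and no initial stock. The supplier produces one unit per period, and the only demand is $H$ in the last period. Each period has a delivery or ends with stock at the supplier, so $\mathrm{OPT}\ge2H$. The relaxations can deliver one unit per period with all arc and visit variables equal to $1/H$, at total cost $2$. ■

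For a set $X$ of customers, let $\operatorname{tour}(X)$ be the length of a shortest tour through $X\cup\{0\}$. This function is monotone and subadditive. We write $[u,v]$ for the integers between $u$ and $v$, in either order. Two tools are used throughout.

**Lemma 1** *Suppose that at most $N$ items are given, each located at a customer and having a nonnegative price. For any $w$, we can choose in polynomial time $w$ items and a tour through them and the supplier, with length plus total price within a factor $O(\lambda^2)$ of the minimum.*

**Proof** Bateni and Chuzhoy (2013) approximate, within $O(\log^2\nu)$, the shortest tour through a prescribed number of vertices in an asymmetric metric on $\nu$ vertices. Create one vertex per item and add its price to all entering arcs. Add $N+1$ copies of the supplier, ask for $w+N+1$ vertices, and shortcut the tour. ■

The *upward* and *downward roundings* of an integer $s\ge0$ are the numbers $2^r\lceil s/2^r\rceil$ and $2^r\lfloor s/2^r\rfloor$, for $r\ge0$. Only $O(\lambda)$ of them are at most $N^{O(1)}$. Rounding twice in the same direction gives a rounding in that direction.

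**Lemma 2** *If $0\le s\le t$, some $\mu\in[s,t]$ is an upward rounding of every integer in $[s,\mu]$ and a downward rounding of every integer in $[\mu,t]$.*

**Proof** If $s=0$, take $\mu=0$. Otherwise let $r$ be maximal such that $[s,t]$ contains a multiple $\mu$ of $2^r$. This multiple is unique, since one of two consecutive multiples is divisible by $2^{r+1}$. ■

## 3 Line Networks

A *line network* has *sites* $1,\dots,p$, an extra site $\infty$, *tokens* and *hubs*, all $N^{O(1)}$ in number. In the application, a token is a unit of goods that can change period, and a shared hub is a new tour.

- A token $e$ has a *home* $s_e\in[1,p]$ and a *class* $k_e\in[0,L]$. It may use certain hubs, each at a nonnegative *price*.
- A *private hub* belongs to one token. Its *range* is $\{\infty\}$ or an interval containing the token's home.
- A *shared hub* has an *anchor* $\mu$ and a range $[\mu,t]$. It may be used by at most $N$ tokens, all of one positive class and each located at a customer. For each such token $e$, we have $\mu\in[s_e,t]$, and $e$ has a private hub with range $[s_e,\mu]$ and no greater price.
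- Opening site $v$ for class $k$ costs $g(v,k)\in[0,\infty]$. This cost is nondecreasing in $k$, with $g(v,0)=0$ and $g(s_e,k_e)=0$.

A *move* takes a token from its home, through one of its hubs, to a site in the range of that hub. A *path* is a nonempty sequence of moves, each starting where the previous one ended. For a family (multiset) $P$ of paths, $\operatorname{cost}_k(P)$ is the sum of:

1. the prices of all moves;
2. for each shared hub, $\operatorname{tour}(X)$, where $X$ contains the locations of the tokens using it;
3. for each site $v$, the largest of the following charges, if any: $g(v,k)$ if a path starts at $v$, and $g(v,k_e)$ for each move of a token $e$ that ends at $v$ and is not last in its path.

The *congestion* of $P$ is the largest number of moves made by one token. The family is *disjoint* if its congestion is at most one.

We view a family as an integer flow in the digraph whose vertices are the sites, tokens and hubs. The last move of a path enters a terminal copy of its site. The cost is a sum of contributions of vertices. It does not depend on how the flow is decomposed into paths, and it is monotone and subadditive. The definition of hubs gives the following property.

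**Stopping property.** *A move from $s$ to $v\ne\infty$ can be redirected to any $u\in[s,v]$ at no greater price. If it used a shared hub with anchor $\mu$, it switches to a private hub when $u\in[s,\mu]$ and keeps its hub otherwise.*

Deleting tokens, or adding a surcharge to all prices of a token, yields another line network. This section proves the following result.

**Theorem 2** *Let a multiset of $w$ sites be given, $1\le w\le N$, and let $1\le k\le L$. Suppose that a disjoint family $P^*$ of finite cost, using tokens of class at most $k$, has one path from each member to $\infty$. In time $\Sigma^{O(L)}$ we can find a disjoint family of at least $w/\lambda^{O(L)}$ such paths, from distinct members, with $\operatorname{cost}_k$ at most $\lambda^{O(L)}\operatorname{cost}_k(P^*)$.*

### 3.1 Oracles

A *$k$-oracle with factor $\alpha$* receives a line network, disjoint sets $S,T$ of sites with $\infty\in T$, and an integer $w\le N$. Call a family *admissible* if it has between $1$ and $w$ paths, all from $S$ to $T$, and uses only tokens of class less than $k$. The oracle fails or returns an admissible family $P$ of congestion at most $\alpha$. For every admissible *disjoint* family $P^*$ of finite cost, it must succeed with

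$$\frac{\operatorname{cost}_k(P)}{|P|}\le\alpha\,\frac{\operatorname{cost}_k(P^*)}{|P^*|}.$$

**Lemma 3** *(a) There is a polynomial-time $1$-oracle with factor $1$. (b) If admissible paths are instead single moves of class $k$, the same guarantee is attainable in polynomial time with factor $O(\lambda^2)$.*

**Proof** In (a), the cost is additive over starting sites, so the best ratio is attained with one starting site. Solve a minimum-cost flow problem for each site and each number of paths. In (b), there are no opening costs, so the cost is additive over hubs and the best ratio is attained at one hub. Enumerate the private hubs, and apply Lemma 1 to each shared hub and each number of tokens. ■

In Sections 3.2 and 3.3 we assume a $k$-oracle whose factor $\alpha$ is an integer at least the factor in Lemma 3(b). We fix $T\ni\infty$ and delete all tokens of class greater than $k$.

### 3.2 Covering Intervals

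A path *leaves* an interval $J$ if it starts in $J\setminus T$ and ends outside $J\setminus T$. Let $0\le a\le x\le y\le b\le p+1$. A *$w$-cover* of $(a,x,y,b)$ is a family of paths with two properties:

- all its tokens have homes in the open interval $(a,b)$;
- every interval $J$ with $[x,y]\subseteq J\subseteq(a,b)$ is left by at least $w$ of its paths.

If $x=a$ or $y=b$, we use the empty cover.

**Lemma 4** *With polynomially many oracle calls, we can either fail or compute a $w$-cover of congestion $O(\alpha\lambda^3)$. Suppose that $P^*$ is a disjoint family of finite cost with $w$ paths from $[x,y]\setminus T$ to $T\cup\{a,b\}$, whose tokens have homes in $(a,b)$. Then the algorithm succeeds, and its cover has $\operatorname{cost}_k$ at most $O(\alpha\lambda^3)\operatorname{cost}_k(P^*)$.*

**Proof** Delete the tokens with homes outside $(a,b)$. Suppose first that we know a number $B>0$ with $B\ge\operatorname{cost}_k(P^*)$.

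Start with the empty family and with weights $z_e=1$, and write $Z=\sum_ez_e$. An interval in the definition of a cover is *active* while fewer than $w$ chosen paths leave it. In each iteration, let $M$ be the number of active intervals and put

$$\pi(v)=|\{J\text{ active}:v\notin J\setminus T\}|.$$

The *gain* of a path is $\pi(\text{end})-\pi(\text{start})$. A path leaves at least as many active intervals as its gain.

Give token $e$ the surcharge $Bz_e/Z$. For all integers $0\le\theta<\theta'\le M$, call both the oracle and the algorithm of Lemma 3(b), with sources $\{\pi\le\theta\}$, targets $\{\pi\ge\theta'\}$ and bound $w$. The *progress* of a returned family $P$ is

$$\gamma=\frac{(\theta'-\theta)|P|}{wM}\le1 .$$

Choose the family with the smallest ratio of surcharged cost to progress. Multiply $z_e$ by $1+m_e/\alpha$, where $m_e\le\alpha$ is the number of its moves made by $e$.

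*Claim: the chosen ratio is $O(\alpha\lambda^2)B$.* We prove this in four steps, using surcharged costs.

1. *Cutting into pieces.* The cost of $P^*$ is at most $2B$. Remove cycles from its flow and decompose it again into $w$ paths, each of gain $M$. Cut these into pieces of two kinds: single moves of class $k$, and maximal sequences of moves of lower class. Keep a kind whose total gain is at least $wM/2$. The kept pieces have $\operatorname{cost}_k$ at most $2B$. Indeed, each starts at the home of a class-$k$ token, at the start of a path, or at a site entered by a class-$k$ move.

2. *Groups of at most $w$ pieces.* Number the vertices of the acyclic flow in topological order. A piece occupies the interval of numbers from its starting site to its last hub. Label it with the number $\mu$ that Lemma 2 gives for this interval, and group pieces by label. Pieces of one path occupy disjoint intervals, so a group has at most $w$ pieces. A vertex contributes to the cost of a group only if the label is a rounding of its number. The costs of the groups therefore sum to $O(\lambda)B$.

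3. *Reconnecting within a group.* Add a vertex $o$. For each piece of the group, add a unit-capacity arc from $o$ to its start, of length $\pi(\text{start})$, and one from its terminal vertex to $o$, of length $-\pi(\text{end})$. Other arcs have length zero and capacity equal to the flow of the group. Take an integer circulation of minimum length and decompose it. This gives a disjoint family of at most $w$ paths of the same kind, with no greater cost and no smaller total gain. By the optimality conditions for minimum-cost flows (Ahuja et al. (1993)), there is a potential $\psi$ with $\psi(o)=0$ such that $\psi(v)-\psi(u)$ is at least the length of every arc $(u,v)$ carrying flow. Hence every vertex $v$ on one of the new paths satisfies
$$\pi(\text{start})\le\psi(v)\le\pi(\text{end}).\tag{1}$$

4. *Common thresholds.* Discard paths of gain zero. A remaining path has gain in $[2\ell,4\ell)$ for some $\ell\in\{\frac12,1,2,\dots\}$. Choose an integer $i$ with $\pi(\text{start})\le i\ell$ and $(i+1)\ell\le\pi(\text{end})$, and split the group according to $(\ell,i)$. By (1), vertex $v$ occurs in subgroup $(\ell,i)$ only if $|i\ell-\psi(v)|<4\ell$. There are $O(\lambda)$ values of $\ell$, so $v$ occurs in $O(\lambda)$ subgroups of each group.

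Over all subgroups $P'$, the costs sum to $O(\lambda^2)B$ and the numbers $\ell|P'|$ sum to at least $wM/8$. Some subgroup thus has cost at most $O(\lambda^2)B\,\ell|P'|/(wM)$. It is admissible and disjoint in one of the two calls with $\theta=\lfloor i\ell\rfloor$ and $\theta'=\lceil(i+1)\ell\rceil$. The claim follows.

Now let $\Phi=\sum_{J\text{ active}}(2w-n_J)$, where $n_J$ counts the chosen paths leaving $J$. We have $\Phi\le2wM$. An iteration decreases $\Phi$ by at least $\gamma wM$, because it adds at most $w$ paths and each active term exceeds $w$. So it multiplies $\Phi$ by at most $1-\gamma/2$. Initially $\Phi\le2wp^2$, and $\Phi>w$ until the end. Thus the total progress is $O(\lambda)$, and by the claim the total cost is $O(\alpha\lambda^3)B$. There are at most $wp^2$ iterations.

The surcharges paid in an iteration equal $(B/Z)\sum_ez_em_e$. By the claim, $Z$ is therefore multiplied by at most $1+O(\lambda^2)\gamma$. At the end, $\log Z=O(\lambda^3)$. Since $1+\xi\ge2^\xi$ for $0\le\xi\le1$, a token used $u$ times has weight at least $2^{u/\alpha}$. This gives the congestion bound.

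Finally, try successive powers of two for $B$, and keep the cheapest cover that meets the congestion bound. Start so low that the cost bound is below every positive cost coefficient, which handles $\operatorname{cost}_k(P^*)=0$. Stop above the cost of every disjoint family of finite cost. Polynomially many values suffice. ■

### 3.3 Skeletons

We next choose where the paths start. Fix a set $S$ of sites disjoint from $T$, and a class $k'\in\{k,k+1\}$ with $k'\le L$.

A *skeleton* of height $d\le\lambda$ is a complete binary tree whose leaves have height $0$. Each tree vertex has a *state* $(a,a',b',b)$ and a *gap* $[x,y]$, with $x,y\in S$ and

$$a\le a'\le x\le y\le b'\le b .$$

The root has state $(0,1,p,p+1)$. The children of a vertex have states $(a,a',x,y)$ and $(x,y,b',b)$. At a leaf, $x=y$, and this site is a *source*. Sources are counted with multiplicity.

The interval $(a,b)$ is the *territory* of the vertex. List the vertices of a given height from left to right, and let $[x_r,y_r]$ be the gap of the lowest common ancestor of the $r$-th and the next one. The $r$-th territory is $(x_{r-1},y_r)$, with $0$ and $p+1$ at the two ends, and $y_r\le x_{r+1}$. Consequently,

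$$\text{each site lies in at most two territories of each height.}\tag{2}$$

For a vertex of height $\ell$, compute a $2^\ell$-cover of $(a,x,y,b)$ by Lemma 4. The *weight* of the vertex is the $\operatorname{cost}_k$ of this cover, plus $g(v,k')$ for each $v\in\{x,y\}\cap(a,b)$. It is infinite if the algorithm fails. The weight of a skeleton is the sum over its vertices.

**Lemma 5** *From a skeleton of finite weight we can compute one path from each source to $T$. The resulting family has congestion $O(\alpha\lambda^4)$ and $\operatorname{cost}_{k'}$ at most the weight.*

**Proof** Call the paths of all the covers *links*. By (2), their congestion is $O(\alpha\lambda^4)$.

We first show that every interval $J$ is left by at least as many links as it contains sources. Suppose that $J$ contains a source. Descend from the root, keeping $J$ inside the current territory and all its sources below the current vertex. If $J$ contains the gap $[x,y]$, then $2^\ell$ links of the current cover leave it, which suffices. This always happens at a leaf. Otherwise suppose that $J$ contains a source of the left child, which is at most $x$. Then $\max J<y$, so $J$ lies in the left territory and contains no source of the right child. The other case is symmetric.

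Let $O$ be the set of sources and of starting sites of links. Form an auxiliary network in which each link has capacity one. A link leads from its start to a sink if it ends in $T$. Otherwise it leads to any site of $O$ between its start and its end.

Take $U\subseteq O$, and consider the maximal intervals $J$ that avoid $O\setminus U$. A link leaving such a $J$ starts in $U\cap J$. It leads to the sink or to the site of $O\setminus U$ next to $J$. Summing over $J$, at least as many links lead out of $U$ as there are sources in $U$. By the max-flow min-cut theorem, all sources can be joined to the sink using each link at most once.

By the stopping property, each link can be shortened to end at the required site. Concatenating the shortened links gives the paths. Every junction lies in $O$, so it is a source or has been paid for at class $k$ as the start of a link. Every source $v$ has been paid for at class $k'$, because the highest ancestor-or-self of its leaf with $v$ as an end of its gap has $v$ inside its territory. Hence the cost is at most the weight. ■

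**Lemma 6** *Let $P^*$ be a disjoint family of paths from $S$ to $T$, and let $(d+1)2^d\le|P^*|\le N$. There is a skeleton of height $d$ and weight $O(\alpha\lambda^4)\operatorname{cost}_{k'}(P^*)$. It depends only on the starting sites of $P^*$, and its sources are the starts of distinct paths.*

**Proof** Sort the paths by starting site and give the first $(d+1)2^d$ to the root. A vertex of height $\ell$ receives $(\ell+1)2^\ell$ consecutive paths. It keeps the middle $2^\ell$ and passes the $\ell2^{\ell-1}$ on each side to the corresponding child. Its gap runs from the first to the last start of the paths it keeps.

Consider a vertex with $a<x$ and $y<b$. If a path it keeps has a move to a site other than $\infty$ outside $(a,b)$, stop the first such move at $a$ or $b$ and end the path there. The resulting family satisfies the hypothesis of Lemma 4.

Every site charged for this family lies in $(a,b)$. By the stopping property, so does the anchor of every shared hub it uses. Moreover, each path is kept by at most one vertex. By (2), the costs of these families sum to $O(\lambda)\operatorname{cost}_{k'}(P^*)$. The same bound holds for the terms $g(v,k')$, since the ends of gaps are starts of $P^*$. Lemma 4 now bounds the weight. ■

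### 3.4 The Recursion

**Proof of Theorem 2** A $k$-oracle with factor $\alpha$ gives a $(k+1)$-oracle with factor $O(\alpha\lambda^5)$ as follows. Take $k'=k+1$. For each $d$ with $2^d\le w$, find a skeleton of minimum weight by dynamic programming over heights and the $O(p^4)$ states. Apply Lemma 5, and return the family with the least cost per path. To compare with $P^*$, take the largest $d$ allowed in Lemma 6, for which $2^d=\Omega(|P^*|/\lambda)$.

Starting from Lemma 3, we obtain for each $k\le L$ a $k$-oracle with factor $\lambda^{O(k)}$. Each level makes polynomially many calls to the one below, and the surcharges have polynomial encoding length. The time is therefore $\Sigma^{O(L)}$.

For the theorem itself, take $T=\{\infty\}$ and $k'=k$. The starting sites are given, so we can construct the skeleton of Lemma 6 directly. Lemma 5 yields $\Omega(w/\lambda)$ paths with congestion $\kappa=\lambda^{O(L)}$ and the required cost. Divide their flow by $\kappa$, so that each token carries at most one unit. An integer maximum flow on the same arcs, with unit capacities on tokens and sources, gives the disjoint family. ■

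## 4 From the IRP to Line Networks

### 4.1 Units and Classes

Let $R_{it}=\sum_{t'\le t}r_{it'}$. The constraints of customer $i$ say that its total delivery up to period $t$ lies between $R_{it}-I_{i0}$ and $U_i+R_{i,t-1}-I_{i0}$.

Give this customer *units* $j=1,\dots,U_i+R_{i,H-1}-I_{i0}$. The *window* $W_j$ starts in the first period $t$ with $j\le U_i+R_{i,t-1}-I_{i0}$. It ends in the first period $\bar t_j$ with $j\le R_{i\bar t_j}-I_{i0}$, or in $\bar t_j=H+1$ if there is none. Assigning a unit to the fictitious period $H+1$ means not delivering it.

Every assignment $t_j\in W_j$ satisfies the customer's constraints. Conversely, every feasible integer delivery schedule arises by assigning units in order. The inventory is

$$I_{it}=(I_{i0}-R_{it})^++|\{j:t_j\le t<\bar t_j\}|.$$

The first term contributes a constant of at most OPT to the cost. Define

$$a_j(t)=h_i(\bar t_j-t)+\delta_i/Q\quad(t\le H),\qquad a_j(H+1)=0 .$$

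This function is nonincreasing on $W_j$.

The supplies are $\bar r_1=I_{00}+r_{01}$ and $\bar r_t=r_{0t}$ for $2\le t\le H$. Let $\bar r_{H+1}$ be the number of customer units, and add $\sum_{t\le H}\bar r_t$ dummy units with window $\{H+1\}$. The total supply now equals the total number $D\le N$ of units. The shipping limits are $C_t=\min\{mQ,D\}$ for $t\le H$, and $C_{H+1}=D$.

Fix an optimal plan. Its quantities may be taken integer, since fixing the routes leaves a minimum-cost flow problem. Let $t_j^*$ be its assignment and $X_t^*$ the set of customers receiving goods in period $t$. A route carries at most $Q$ units and has length at least $\delta_i$ for each of its customers. Hence

$$\sum_ja_j(t_j^*)+h_0\sum_{t\le H}I_{0t}^*\le\mathrm{OPT},\qquad\sum_{t\le H}\operatorname{tour}(X_t^*)\le\mathrm{OPT}.\tag{3}$$

Guess the largest value $\delta^*\le\mathrm{OPT}$ of $\delta_i$ over the customers receiving goods, with $\delta^*=0$ if there are none. Units of farther customers become dummy units. Put

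$$\beta=\min\{H,\Gamma\}^{1/L},\qquad f_0=0,\qquad f_k=\delta^*\beta^{k-L}\quad(1\le k\le L),$$

where we round $\beta$ up to an integer. The *class* of a unit of customer $i$ is the least $k\ge1$ with $\delta_i\le f_k$. Dummy units have class $1$.

For a unit of class $k\ge2$ we have $f_k\le\beta\delta_i$. For class $1$, either $f_1\le\beta\min_i\delta_i$ or $Hf_1\le\beta\delta^*$. If $\rho_t^*$ is the largest class delivered in period $t$, or $0$ if there is none, it follows that

$$\sum_{t\le H}f_{\rho_t^*}\le2\beta\,\mathrm{OPT}.\tag{4}$$

From now on, periods are rounded by rounding $H+1-t$, and "upward" means later in time. Thus $H+1$ is a rounding of every period, and its only rounding is itself.

### 4.2 Partial Plans

We insert the classes in stages $k=1,\dots,L$. A *partial plan* in stage $k$ consists of the following.

- Each unit $j$ of class at most $k$ has a nonempty set $V_j$ of *visits*, an interval $A_j$ with $V_j\subseteq A_j\subseteq W_j$, and a period $t_j\in A_j$. The upper end of $A_j$ is an upward rounding of a visit, and its lower end is a downward rounding of a visit.
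- Each period has a *level* $\rho_t$, at least the class of every unit assigned to it. We fix $\rho_{H+1}=L$.
- The supplier has integer withdrawals $0\le u_t\le\bar r_t$, stocks $I_t\ge0$ and shipments $q_t\le C_t$. They satisfy $I_{t-1}+u_t=I_t+q_t$ and $I_0=I_{H+1}=0$. Shipments may be negative at intermediate steps.
- The *excess* $|\{j:t_j=t\}|-q_t$ of period $t$ is nonnegative, and it is positive only if $\rho_t\ge k$.

Let $X_{t\ell}$ be the set of customers having a unit of class $\ell$ with a visit in period $t$. The *value* of the partial plan is

$$\Psi=\sum_{t\le H}\Big(f_{\rho_t}+h_0I_t+\sum_\ell\operatorname{tour}(X_{t\ell})\Big)+\sum_ja_j(\min A_j).$$

Stage $k$ begins by placing the units of class $k$ without shipping them. We use greedy set cover. A set of units whose windows contain $t\le H$ costs $f_k$, plus its tour, plus $\sum_j a_j(t)$. Placement in period $H+1$ is free. By (3) and (4), there is a cover of cost $O(\beta)\mathrm{OPT}$. Lemma 1 approximates the best cost per new unit, so the greedy cover costs $O(\beta\lambda^3)\mathrm{OPT}$. For a unit placed in $t$, set $V_j=A_j=\{t\}$ and $t_j=t$, and raise $\rho_t$ to at least $k$.

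### 4.3 Removing the Excess

**Lemma 7** *In time $\Sigma^{O(L)}$ we can remove a fraction $\lambda^{-O(L)}$ of the total excess while increasing $\Psi$ by at most $\beta\lambda^{O(L)}\mathrm{OPT}$.*

**Proof** We build a line network whose sites are, in order,
$$\sigma_1,\ 1,\ \sigma_2,\ 2,\ \dots,\ \sigma_{H+1},\ H+1 .$$
Here $\sigma_t$ represents the supplier in period $t$. Set $g(t,\ell)=0$ if $\ell\le\rho_t$ and $g(t,\ell)=f_\ell$ otherwise. Set $g(\sigma_t,\ell)=\infty$ for $\ell\ge1$.

The tokens of class $0$ are listed below. Each has one private hub, whose range is the interval from its home to its destination, or $\{\infty\}$ in the last row.

| Home | Destination | Number | Price | Effect |
|---|---|---|---|---|
| $t$ | $\sigma_t$ | $C_t-q_t$ | $0$ | raise $q_t$ |
| $\sigma_t$ | $t$ | $D$ | $0$ | lower $q_t$ |
| $\sigma_t$ | $\sigma_{t+1}$ | $I_t$ | $0$ | lower $I_t$ |
| $\sigma_{t+1}$ | $\sigma_t$ | $D$ | $h_0$ | raise $I_t$ |
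| $\sigma_t$ | $\infty$ | $\bar r_t-u_t$ | $0$ | raise $u_t$ |

The total excess is at most $D$, so each of these numbers is at most $2D$.

Each inserted unit $j$ is a token of its own class with home $t_j$. Put $p_j(t)=a_j(t)$ if $t<\min A_j$, and $p_j(t)=0$ otherwise. For each rounding $\mu\in W_j$ of a visit of $j$, the token may use:

- a private hub with range $[t_j,\mu]$, at price $p_j(\mu)$;
- for each $t\in W_j$ with $t\le H$ and $\mu\in[t_j,t]$, the shared hub of its class with anchor $\mu$ and range $[\mu,t]$, at price $p_j(t)$.

In the second case $p_j(\mu)\le p_j(t)$, so this is a line network.

*A cheap family exists.* Restrict the flow of the optimal plan to the inserted units. This does not increase its stocks. Move every unit from $t_j$ to $t_j^*$, and represent the differences in shipments, stocks and withdrawals by the arcs of the table. A decrease of a withdrawal is an arc out of $\infty$. The result is an integer flow from the excesses to $\infty$. Its decomposition contains one path for each unit of excess, and these paths use each token at most once.

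It remains to name the hubs. If $t_j^*\in A_j$, use the private hub of the appropriate end of $A_j$, at price zero. If $t_j^*=H+1$, use the private hub with $\mu=H+1$. Otherwise apply Lemma 2 to $t_j^*$ and the nearer end of $A_j$. The resulting $\mu$ is a rounding both of a visit of $j$ and of $t_j^*$, and we use the shared hub with range $[\mu,t_j^*]$.

For each period $t$, only $O(L\lambda)$ shared hubs are used, and each costs at most $\operatorname{tour}(X_t^*)$. The starting sites are already open for class $k$. By (3) and (4), the family has $\operatorname{cost}_k$ at most $O(\beta+L\lambda)\mathrm{OPT}$.

*Updating the plan.* Apply Theorem 2 and execute the moves it returns. For a unit, set $t_j$ to the destination and raise that period's level if needed. If the unit used a private hub, extend $A_j$ to contain $\mu$. If it used a shared hub, add $t$ to $V_j$ and extend $A_j$ to contain $t$.

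Tokens of class $0$ have the effect listed in the table, with two exceptions. A move from $\sigma_t$ towards $\sigma_{t+1}$ that stops at $t$ only lowers $q_t$. A move from $\sigma_{t+1}$ that stops at $t$ raises $I_t$ and lowers $q_t$.

Flow conservation preserves the supplier's balance, and the excess of each period drops by the number of paths starting there. We obtain a partial plan, and $\Psi$ grows by at most the cost of the family. ■

After $\lambda^{O(L)}$ applications of Lemma 7, the excess is zero and the next stage begins. At the end of stage $L$,

$$\Psi\le\beta\lambda^{O(L)}\mathrm{OPT}.\tag{5}$$

All $D$ units are then shipped, so all supply is withdrawn and $I_t$ is the true inventory of the supplier. The quantities are feasible. However, $t_j$ need not be a visit of $j$, so $\Psi$ does not yet bound the routing cost.

### 4.4 Building the Routes

**Lemma 8** *We can reassign the units within their intervals $A_j$, keeping the number assigned to each period, so that the sets $X_t$ of customers receiving goods satisfy $\sum_{t\le H}\operatorname{tour}(X_t)=O(\lambda^3)\Psi$.*

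**Proof** Units assigned to $H+1$ stay there. For every other unit, there is a visit $s\le H$ and a rounding $\mu$ of $s$ with

$$t_j\in[s,\mu]\subseteq A_j .$$

If $t_j$ lies between two visits, this follows from Lemma 2. Otherwise take for $\mu$ the end of $A_j$ on the side of $t_j$. We have $s\ne H+1$ because $H+1$ has no other rounding.

For each $s$ and $\ell$, compute a tour of $X_{s\ell}$ by Lemma 1, and let $\tau$ be its length. If $\tau\le f_\ell$, keep it as one *segment*. Otherwise cut its customers into at most $2\tau/f_\ell$ consecutive segments, each spanning length at most $f_\ell$. Every segment has a tour of length at most $3f_\ell$. These tours total at most $6\tau$, and hence $O(\lambda^2)\Psi$ over all $s$ and $\ell$.

Put units in the same *batch* if they have the same $s$, class, segment and $\mu$. A segment gives rise to $O(\lambda)$ batches. Consider the bipartite graph between batches and periods, weighted by the numbers of assigned units. Cancel cycles until its support is a forest. This keeps the total at every batch and period and creates no new edge. Distribute the units of each batch according to the new weights. Each stays in $[s,\mu]\subseteq A_j$.

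For each edge of the forest, drive the tour of the batch's segment in the corresponding period. Root every tree and charge each edge to its child endpoint. A batch is charged at most once, for the tour of its segment. A period $t$ is charged at most once, for at most $3f_\ell\le3f_{\rho_t}$, because a unit of class $\ell$ was assigned to it before the cancellation. The total is $O(\lambda^3)\Psi$. ■

**Proof of Theorem 1** Apply Lemma 8. The period totals are unchanged, so the supplier's inventories and the shipping limits are respected. In each period, compute a tour of $X_t$ by Lemma 1. If its load is at most $Q$, one vehicle drives it. This is always the case for $m=1$.

Otherwise list the units along the tour, and pad the list with empty units at the supplier to a multiple of $Q$. Cut this cyclic list into blocks of $Q$ units at a uniformly random offset. There are at most $m$ blocks, and each becomes a route. A cut after a unit of customer $i$ occurs with probability $1/Q$ and adds at most $\delta_i$. For the best offset, the added length is at most the sum of $\delta_i/Q$ over the delivered units.

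These terms and the variable holding costs of the customers sum to at most $\sum_ja_j(\min A_j)$. The plan therefore costs at most $\mathrm{OPT}+O(\lambda^5)\Psi$, and (5) gives the ratio. We try all values of $\delta^*$, abandon runs that fail, and return the cheapest feasible plan.

Finally, suppose that $U_i\le Q$ for all $i$. A customer whose units are separated by a cut can be given a vehicle of its own, at cost $\delta_i$. This adds at most $m$ vehicles and at most doubles the bound on the cost of the cuts. No delivery is then split. ■

## 5 Conclusions

We showed that the IRP with hard fleet, storage and supply limits admits a polynomial-time ratio of $H^\varepsilon$ up to logarithmic factors, and a subpolynomial ratio in quasi-polynomial time. This holds for one vehicle or with split deliveries, with quantities in unary. The gap of order $H$ of the standard formulations is thus not a barrier for the problem itself. The algorithm is a worst-case result and is not meant to compete with branch-and-cut on the benchmark instances.

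We do not obtain a polylogarithmic ratio for arbitrary distances from the depot, because each distance class costs a polylogarithmic factor. Whether this loss is necessary remains open. It would also be interesting to find a compact formulation whose LP bound achieves the guarantee of Theorem 1. The analysis suggests that its inequalities should be indexed by nested intervals of periods, one level for each distance class.
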